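# Composition, Substitution and Finite Elasticity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In (Kanazawa, 1996; Kanazawa, 1998) classical categorial grammars with at most $k$ types per word were proved learnable from strings, in the sense of (Gold, 1967), by showing that their languages have *finite elasticity*. The effect of adding combinatory rules was taken up in (Costa Florêncio, 2001), where a sufficient condition is proposed that admits substitution and excludes composition.[^1] Another sufficient condition, for certain classes of general combinatory grammars, is given in (Moreau, 2005). Negative results are known for Lambek grammars (Foret and Le Nir, 2002; Costa Florêncio, 2003).

The condition of (Costa Florêncio, 2001) is checked one rule at a time. This suggests a question that does not seem to have been raised: *can rules that are harmless separately be harmful together?* We show that they can, and that the rules listed in that paper are an example. Adding composition to application preserves finite elasticity, and so does adding substitution. With both, rigid grammars have infinite elasticity, and for some $k$ the $k$-valued grammars are not learnable from strings.

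In fact we classify all 256 selections from the eight first-degree composition and substitution rules, harmonic and crossed. Exactly 60 preserve finite elasticity. Under each of the other 196 the $k$-valued grammars are learnable from structures but, for large $k$, not from strings.

[^1]: The proof sketched there compiles a rigid grammar into a $k$-valued classical one. As the paper observes, $k$ depends on the grammar, whereas Kanazawa's theorem needs a fixed $k$. We therefore do not use that result. The case of substitution is proved independently in Section 4.2.

## 2 Finite elasticity

A class of grammars is *learnable* if some algorithm, given any enumeration of the language of a grammar in the class, converges to a grammar for that language. The sentences enumerated may be strings or structures.

**Definition 1** (Wright, 1989; Motoki et al., 1991) *A class of languages has* infinite elasticity *if it contains languages $L_0,L_1,\dots$ for which there are sentences $s_0,s_1,\dots$ with $s_n\notin L_n$ for all $n$, and $s_i\in L_n$ whenever $i<n$. Otherwise it has* finite elasticity.

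We need one sufficient and one necessary condition for learnability.

**Theorem 2** (Wright, 1989) *An r.e. class of grammars with uniformly decidable membership is learnable if its class of languages has finite elasticity.*

**Theorem 3** (Angluin, 1980) *If a class is learnable, even by a noncomputable learner, then each of its languages $L$ has a finite subset $D$ such that no language $L'$ of the class satisfies $D\subseteq L'\subsetneq L$.*

## 3 Classical Categorial Grammar

The set $\mathrm{Tp}$ of types is freely generated by $/$ and $\backslash$ from countably many primitive types, among them the sentence type $t$. To treat both directions at once we write
$$X|_fY=X/Y,\qquad X|_bY=Y\backslash X,$$
associate to the left, and let $p,q,r$ range over $\{f,b\}$.

A *grammar* assigns finitely many *lexical types* to each symbol of a finite alphabet $\Sigma$. It is *$k$-valued* if no symbol receives more than $k$ types, and *rigid* if it is 1-valued.

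**Definition 4** *A* slot *is an expression $|_pA$, and $A$ is its* argument. *If $\tau$ is a slot, the type $X\tau$ has* stem *$X$ and* top *$\tau$.*

*If $C=P\sigma_j\cdots\sigma_1$ for slots $\sigma_i$, then $P$ is a* prefix *of $C$, written $C^{(j)}$. It is* proper *if $j>0$. The list $\sigma_j\cdots\sigma_1$ is the* remainder *of $P$ in $C$, with $\sigma_1$ outermost.*

The *arity* of $C\in\mathrm{Tp}$ is its number of proper prefixes. In Section 4.2 we will also need types with infinitely many prefixes.

**Definition 5** *A* type algebra *is a set with an element $t$ and binary operations $|_f,|_b$, such that $X|_pY$ determines $X$, $p$ and $Y$, and no element is a proper prefix of itself.*

In any type algebra the prefixes of a type form a chain, and remainders are unique.

## 4 Combinatory Categorial Grammar

We consider the following rules (Steedman, 1987; Steedman, 2000):
$$
\begin{array}{lll}
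\text{Application}&\mathbf A_p:& X|_pY,\ \ Y\ \Rightarrow\ X\\
\text{Composition}&\mathbf B_{pq}:& X|_pY,\ \ Y|_qZ\ \Rightarrow\ X|_qZ\\
\text{Substitution}&\mathbf S_{pq}:& X|_pY|_qZ,\ \ Y|_qZ\ \Rightarrow\ X|_qZ
\end{array}
$$
The first premise is the *primary* and the second the *secondary*. In the string, the primary stands on the left if $p=f$ and on the right if $p=b$. Rules with $p\ne q$ are *crossed*. A step by any of these rules is said to *cancel* the slot $|_pY$, and also the type $Y$.

A *rule set* $R$ consists of $\mathbf A_f$, $\mathbf A_b$ and any of the other eight rules. The four rules listed in (Costa Florêncio, 2001) are $\mathbf B_{ff},\mathbf B_{bb},\mathbf S_{ff},\mathbf S_{bb}$.

A *structure* is a binary tree with symbols at the leaves and names of rules from $R$ at the inner nodes. We write structures as terms, primary first. A *derivation* labels a structure with types in accordance with the grammar and the rules. Its *type* is the label of its root, and such a type is *derivable*. The structures that have a derivation of type $t$ form the structure language $\mathrm{FL}(G)$, and their yields form the string language $\mathrm L(G)$.

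**Definition 6** *A rule set has a* clash *if it contains rules $\mathbf S_{pq}$ and $\mathbf B_{pr}$ such that either $r=q$ or it also contains $\mathbf B_{qr}$.*

Write $p\to q$ if $\mathbf B_{pq}\in R$. As usual, ${}^+$ and ${}^*$ denote transitive and reflexive transitive closure.

**Lemma 7** *If $\mathbf S_{pq}\in R$, $p\to^+r$ and $q\to^*r$, then $R$ has a clash.*

**Proof:** If $p=q$, any edge leaving $p$ gives a clash. If $p\ne q$, an edge $p\to q$ gives one. In the remaining case the only edge leaving $p$ is $p\to p$. Then $r=p$ and $q\to p$, so $\mathbf S_{pq},\mathbf B_{pp},\mathbf B_{qp}$ form a clash. $\square$

The following notions, and the next two lemmas, make sense over any type algebra. The *spine* of a derivation $d$ is the path from a leaf to the root that runs through primaries (compare (Vijay-Shanker and Weir, 1994)). The type of this leaf is $\lambda(d)$, and the steps on the spine are ordered from the leaf to the root.

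The *cut* of $d$ is the conclusion of the last application on the spine, or the leaf if there is none. We call $d$ *open* if its last step is a composition or a substitution. For slots, put
$$|_pY\leadsto|_qZ\quad\text{iff}\quad p\to q\text{ and }Y|_qZ\text{ is derivable}.$$

**Lemma 8** *Let $d$ be a derivation and $\lambda=\lambda(d)$.*

1. *The cut is a prefix of $\lambda$. Every slot of its remainder, the* outer part *of $d$, is cancelled on the spine up to the cut.*
2. *Let $d$ have type $X\tau$. Then $X$ is a proper prefix of $\lambda$. From the inside out, its remainder consists of a possibly empty* inner part, *the top $\sigma$ of the cut (the* cut slot*), and the outer part. After the cut, the substitutions cancel the slots of the inner part, one each, and each composition cancels the current top. The successive tops form a chain $\sigma\leadsto^*\tau$.*
3. *Suppose in addition that $d$ is open, that $X\tau$ is a prefix of $\lambda$, and that $\tau=|_rZ$. Then either $X\tau$ is the cut and $\tau\leadsto^+\tau$, or the spine has an $\mathbf S_{rq}$ step with primary $X\tau|_qW$, where $|_qW\leadsto^*\tau$. In both cases $Z$ is cancelled on the spine.*

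**Proof:** An application turns its primary into the stem of that primary. A composition keeps the stem and replaces the top by that of the secondary. A substitution keeps the top and removes the outermost slot of the stem. Parts 1 and 2 follow by induction along the spine.

In part 3, $\tau$ is the innermost slot of the remainder of $X$. If this occurrence is the cut slot, then the inner part is empty, and the steps after the cut, of which there is at least one, are all compositions. Otherwise it lies in the inner part and a substitution cancels it. $\square$

The *depth* of a structure is the greatest total number of applications and substitutions on the spine of one of its substructures.

**Lemma 9** *If the spine of $d$ has $j$ applications and substitutions, the type of $d$ is $\lambda(d)^{(j)}$ or has the form $\lambda(d)^{(j+1)}\tau$. If $d$ has depth at most $\delta$, then $\tau$ is among the $\delta+1$ outermost slots of a lexical type.*

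**Proof:** The first claim follows from the description of the steps just given. An open derivation has the same top as its last secondary. So every top is the top of a subderivation that is not open, and the type of such a subderivation is $\lambda^{(i)}$ for a lexical $\lambda$ and some $i\le\delta$. $\square$

Over $\mathrm{Tp}$, depth is bounded by the largest lexical arity, so only finitely many types are derivable. Thus $\mathrm{FL}(G)$ is effectively a regular tree language, and $\mathrm L(G)$ is context-free. The following extends, for these rules, the learnability of rigid grammars from structures (Kanazawa, 1998).

**Proposition 10** *For every $R$, $\Sigma$ and $k$, the $k$-valued grammars are learnable from structures.*

**Proof:** By Lemma 9, the types in derivations of depth at most $\delta$ can be named by positions in the lexicon, from a finite list depending only on $\Sigma,k,\delta$. The structures of depth at most $\delta$ in $\mathrm{FL}(G)$ are determined by which names denote a type, which denote $t$, and which triples are instances of which rules. Hence each structure language of the class has only finitely many sublanguages in the class.

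After $n$ data, consider those among the first $n$ grammars that generate the data, and output the first whose language is minimal among them. This is effective, since inclusion of regular tree languages is decidable.

Let $G$ be the first grammar for the target. Eventually every proper sublanguage of the target in the class is refuted, so $G$ is minimal. Each earlier grammar is either refuted or generates a proper superset of the target. So the learner converges to $G$. $\square$

### 4.1 Rule sets with a clash

Fix $p,q,r$ as in Definition 6. The idea is clearest for $r=q$. From $X|_pY|_qZ$ and $Y|_qZ$ the type $X|_qZ$ can be obtained by substitution. It can also be obtained by first applying $X|_pY|_qZ$ to a phrase of type $Z$, and then composing. We arrange that this phrase contains another instance of the same choice, one level further inside the lexical types.

Let $\ell_2,\ell_3,\dots$ be positive integers, to be chosen later, let $\mu\ne t$ be primitive, and let $n\ge2$. For $j\ge n$ let $X_j,Y_j,W_j,Z_j$ be distinct fresh primitives. Put $E_j=X_j|_rZ_j$, and define by downward recursion for $j<n$:
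$$
\begin{aligned}
X_j&=X_{j+2}|_pY_{j+2}|_qW_{j+2},&\qquad Y_j&=Y_{j+2}|_qW_{j+2},\\
W_j&=W_{j+2}|_rZ_{j+2},& Z_j&=Z_{j+1}\underbrace{/\mu\cdots/\mu}_{\ell_{j+1}}/E_{j+2}.
\end{aligned}
$$
The rigid grammar $G_n$ assigns to the nine symbols $x_0,x_1,y_0,y_1,w_0,w_1,z_1,a,m$ the respective types
$$X_0,\ X_1,\ Y_0,\ Y_1,\ W_0,\ W_1,\ Z_1,\ t/E_2,\ \mu .$$
If $r=q$, we instead let $W_j$ be another name for $Z_j$, drop the equation for $W_j$, and omit $w_0,w_1$. The symbol $m$ is called the *marker*.

**Lemma 11** *There are structures $s_2,s_3,\dots$ such that $s_i\in\mathrm{FL}(G_n)$ whenever $i\le n$. The yield of $s_i$ is $u_im^{\ell_i}v_i$, where $u_i,v_i$ are computable from $\ell_2,\dots,\ell_{i-1}$ alone, and $|u_iv_i|$ is strictly increasing.*

**Proof:** For $j\ge2$ define three operations on structures.

- $\langle s\rangle_j$ is $\mathbf B_{qr}(s,w_{j-2})$, or just $s$ if $r=q$.
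- $\zeta_j[s]$ is $z_{j-1}$, applied forward to $s$ and then to $\ell_j$ markers.
- $\omega_j[s]$ is $\mathbf A_r(w_{j-2},\zeta_j[s])$, or just $\zeta_j[s]$ if $r=q$.

Simultaneously define, for $j\ge2$,
$$
\begin{gathered}
e_j=\langle\mathbf S_{pq}(x_{j-2},y_{j-2})\rangle_j,\qquad z_j=\zeta_j[e_{j+1}],\qquad w_j=\omega_j[e_{j+1}],\\
y_j=\mathbf A_q(y_{j-2},w_j),\qquad x_j=\mathbf A_p(\mathbf A_q(x_{j-2},w_j),y_j).
\end{gathered}
$$
The recursion is well founded, since $e_{j+1}$ uses only $x_{j-1},y_{j-1},w_{j-1}$. The structures $x_j,y_j,w_j,z_j,e_{j+2}$ depend only on $\ell_2,\dots,\ell_j$.

Induction on $j\le n$ shows the following in $G_n$. The operation $\langle\cdot\rangle_j$ changes a top $|_qW_j$ into $|_rZ_j$. The operations $\zeta_j$ and $\omega_j$ take type $E_{j+1}$ to $Z_j$ and $W_j$. The structures $e_{j+1},z_j,w_j,y_j,x_j$ have types $E_{j+1},Z_j,W_j,Y_j,X_j$.

The second way of deriving $E_j$ is
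$$\varepsilon_j[s]=\mathbf B_{pr}\bigl(\mathbf A_q(x_{j-2},\omega_j[s]),\ \langle y_{j-2}\rangle_j\bigr).$$
If $s$ has type $E_{j+1}$, the two premises have types $X_j|_pY_j$ and $Y_j|_rZ_j$, so the result has type $E_j$. Put
$$s_i=\mathbf A_f\bigl(a,\ \varepsilon_2[\varepsilon_3[\cdots\varepsilon_i[e_{i+1}]\cdots]]\bigr).$$
This has type $t$ when $i\le n$. It depends on $\ell_i$ only through the single block of markers added by $\zeta_i$. Finally, $s_{i+1}$ arises from $s_i$ on replacing $e_{i+1}$ by $\varepsilon_{i+1}[e_{i+2}]$, which is longer even without its new block. $\square$

**Lemma 12** *Let $\alpha_n$ be the largest lexical arity in $G_n$. In any sentence of $G_n$, the number of markers is at most $\alpha_n$ times the number of other symbols.*

**Proof:** A marker has a primitive type other than $t$, so it is the secondary of an application. That application lies on a spine beginning at a leaf that is not a marker. By Lemma 9 such a spine has at most $\alpha_n$ applications. $\square$

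**Theorem 13** *If $R$ has a clash, both the structure languages and the string languages of rigid grammars over nine symbols have infinite elasticity.*

**Proof:** Choose successively $\ell_i\ge|u_iv_i|^2$. By Lemma 12, each $\mathrm L(G_n)$ contains the yields of only finitely many $s_i$. Put $n_0=2$, and choose $n_{j+1}>n_j$ so that the yield of $s_{n_{j+1}}$ is not in $\mathrm L(G_{n_j})$. By Lemma 11, the grammars $G_{n_j}$ and the structures $s_{n_{j+1}}$, or their yields, satisfy Definition 1. $\square$

Infinite elasticity does not by itself prevent learning, as Proposition 10 shows. To defeat a learner on strings, we add a fixed grammar that generates everything except the witnesses. For this the complement of the set of witnesses must be context-free. We achieve that by using the long block of each witness to certify the rest of it.

The first lemma adapts the construction of (Bar-Hillel et al., 1960) so that substitution cannot apply.

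**Lemma 14** *For every context-free $L\subseteq\Sigma^+$ there is a grammar $H$ that generates $L$ under every rule set, and in which $t$ occurs in no argument.*

**Proof:** Take a context-free grammar for $L$ with productions of the forms $X\to a$, $X\to aY$ and $X\to aZY$ (Greibach, 1965), whose start symbol $S$ occurs on no right-hand side. Use two primitives $X^0,X^1$ for each nonterminal $X$, with $S^0=t$. For $i=0,1$, the three kinds of production give $a$ the respective types
$$X^i,\qquad X^i/Y^i,\qquad X^i/Y^i/Z^{1-i}.$$
Application and composition preserve these three shapes. Substitution never applies, since it would need a secondary $Y^i/Z^{1-i}$.

By induction on derivations, if a string $w$ has one of these types then $X$ derives $w$, $wY$ or $wZY$, respectively. So $\mathrm L(H)\subseteq L$. Application alone gives the converse. $\square$

Now let $\Sigma=\{c,0,1\}$. In $u_i$ and $v_i$, write $0$ for the marker and $c$ for every other symbol.

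**Lemma 15** *The numbers $\ell_i\ge|u_iv_i|^2$ and strings $\beta_i\in\{0,1\}^{\ell_i}$ can be chosen so that $D=\{u_i\beta_iv_i\mid i\ge2\}$ has a context-free complement.*

**Proof:** The *history* of a halting computation of a one-tape Turing machine is the list $C_0\#C_1^{\mathrm{rev}}\#C_2\#\cdots$ of its configurations, with every second one reversed. For any machine, the strings that are not accepting histories form a context-free language (Hartmanis, 1967; Hopcroft and Ullman, 1979, Section 8.6). Let $\varphi$ be a code, computable from the machine, that sends the symbols of its histories to distinct words of equal length in $1\{0,1\}^*1$.

We want a deterministic machine $T$ that accepts exactly the strings $I_i=u_i\diamond v_i$, where $\beta_i$ is the $\varphi$-image of the history of $T$ on $I_i$, and $\ell_i=|\beta_i|$. By Kleene's recursion theorem, $T$ may use its own description. On input $I$ it does the following for $i=2,3,\dots$

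- It computes $I_i$ from $\ell_2,\dots,\ell_{i-1}$.
- If $|I_i|\ge|I|$ it halts, accepting just if $I=I_i$.
- Otherwise it simulates itself on $I_i$ to find $\ell_i$.

The lengths $|I_i|$ increase strictly, and $T$ simulates itself only on shorter inputs. By induction on $|I|$ it always halts, and it accepts exactly the $I_i$. Since it accepts $I_i$ and rejects $I_i\diamond$, it moves across all of $I_i$. This takes at least $|I_i|$ configurations of length at least $|I_i|$, so $\ell_i\ge|u_iv_i|^2$.

A string belongs to $D$ just if the following hold.

1. It has the form $u\varphi(y)v$, where $y$ begins with $q_0u'\diamond v'\#$, $q_0$ is the initial state, and $u,v,u',v'\in\{c,0\}^*$.
2. $y$ is an accepting history of $T$.
3. $u=u'$.
4. $v=v'$.

Condition 1 is regular. Its decomposition is unique, because $\varphi(y)$ extends from the first $1$ to the last. Given condition 1, a pushdown automaton can verify the failure of 2, by the result quoted. It can verify the failure of 3 or 4 by using its stack to compare lengths, or to locate a position where the two words differ. So the complement of $D$ is a union of four context-free languages. $\square$

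**Theorem 16** *If $R$ has a clash, there is a $k_0$ such that for no $k\ge k_0$ are the $k$-valued grammars over three symbols learnable from strings, even by a noncomputable learner.*

**Proof:** Use the choices of Lemma 15. Let $G_n'$ assign $\mu$ to $0$ and $1$, and all other lexical types of $G_n$ to $c$. Then $\mathrm L(G_n')$ contains $u_i\beta_iv_i$ for all $i\le n$. By Lemma 12 it contains only finitely many members of $D$.

Let $H$ be given by Lemma 14 for $\Sigma^+\setminus D$, sharing no primitive except $t$ with the $G_n'$. No step can combine a derivation from $H$ with one from $G_n'$. Indeed, the cancelled type would be a lexical argument of one grammar, hence free of $t$, and would also be built from the primitives of the other. Therefore
$$\mathrm L(H\cup G_n')=(\Sigma^+\setminus D)\cup\mathrm L(G_n').$$
These languages are proper subsets of $\Sigma^+$, and every finite subset of $\Sigma^+$ lies in one of them.

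If $H$ is $h$-valued, all these grammars are $k_0$-valued for $k_0=h+8$. The language $\Sigma^+$ is generated by giving each symbol the types $t$ and $t/t$. Theorem 3 now applies. $\square$

### 4.2 Rule sets without a clash

Throughout this subsection $R$ has no clash. A sequence witnessing infinite elasticity has a limit, which is a grammar over a larger type algebra. We will show that even such a grammar uses only finitely many types in its derivations of $t$.

Fix, then, a grammar over an arbitrary type algebra, with a finite set $\Lambda$ of lexical types.

**Lemma 17** *There is a finite set $N$ such that, whenever $X|_qW$ is derivable, $W$ is derivable or belongs to $N$.*

**Proof:** Put into $N$ the outermost underivable argument of each lexical type that has one. As in the proof of Lemma 9, it suffices to treat a derivation $d$ of $X|_qW$ that is not open. Its type is then its cut, so it is enough to show that all arguments of its outer part are derivable. By Lemma 8 they are all cancelled on the spine.

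We show, from the last step of the spine to the first, that the cancelled type and the argument of the primary's top are derivable. For an application, both are the type of the secondary. For another step, with secondary $Y|_rZ$, the conclusion is the primary of the next step, so $Z$ is derivable. Application then gives $Y$. The argument of the primary's top is $Y$ or $Z$. $\square$

Having a common prefix is an equivalence relation on $\Lambda$. For each class choose a prefix common to all its members, and call it their *trunk*.

**Definition 18** *A type is* deep *if it is a proper prefix of a trunk. Its* successors *are the arguments of its remainder in that trunk. A deep type is* active *if it is the stem of a derivable type.*

*The finite set $F_0$ consists of $t$, the members of $N$, the prefixes of lexical types that are not deep, and the arguments of the remainder of the trunk in each lexical type. A set is* closed *if it includes $F_0$ and contains the successors of its active members.*

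A deep type $P$ belongs to just one trunk, which is the trunk of every lexical type $\lambda$ having $P$ as a prefix. So the remainder of $P$ in $\lambda$ consists of a nonempty *common part*, independent of $\lambda$, followed by slots with arguments in $F_0$. In particular:

$(*)$ If $d$ has type $P\tau$, where $P$ is deep and $P\tau$ is a prefix of some lexical type, then $P\tau$ is a prefix of $\lambda(d)$.

**Lemma 19** *Let $K$ be closed and let $d$ have type $X|_qW$. Suppose that $X\in K$ or, more generally, that the arguments of the remainder of $X$ in $\lambda(d)$ lie in $K$. Then $K$ contains $W$ and all types cancelled on the spine of $d$.*

*Consequently, if $A\in K$ and $|_pA\leadsto^*|_rZ$, then $Z\in K$.*

**Proof:** The first hypothesis implies the second. If $X$ is deep it is active, and if it is not deep the arguments in question lie in $F_0$.

Now use induction on $d$, and proceed along the spine. Every top and every cancelled slot either comes from the remainder of $X$ or was the top of the secondary $Y|_rZ$ of an earlier composition. In the latter case $Y$ was cancelled earlier, so $Y\in K$, and $Z\in K$ by the induction hypothesis. $\square$

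**Lemma 20** *Let $X$ be deep.*

1. *If $d$ has type $X|_qW$, there is a set $U$ of types cancelled in $d$ such that all successors of deep members of $U\cup\{X\}$ lie in $U\cup\{W\}$.*
2. *If $d$ has type $X$, there is such a set for which these successors lie in $U$.*

**Proof:** Call a step of $d$ *visible* unless it lies within the secondary of an application cancelling a type that is not deep. Let $U$ consist of the types cancelled by visible steps. Write $U'$ for $U\cup\{W\}$ in part 1 and for $U$ in part 2.

First, if a visible composition or substitution has a conclusion with top $|_rZ$, then $Z\in U'$. To see this, follow the slot towards the root. At each step it is either cancelled or is again the top of the conclusion of a composition or substitution. If it is not cancelled, we reach the root or the secondary of an application. At the root in part 1 we have $Z=W$. In the other cases we have an open derivation of a deep type with a visible spine, and $Z\in U$ by $(*)$ and Lemma 8(3).

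Now let $Y\in U\cup\{X\}$ be deep. It comes with a subderivation $e$ whose spine is visible, namely $d$ or the secondary of a visible step, of type $Y|_rZ$ or $Y$. In the first case every successor of $Y$ is cancelled on the spine of $e$ or equals $Z$, by Lemma 8. Moreover $Z\in U'$, either because $e=d$ or by the previous paragraph. In the second case every successor of $Y$ is cancelled on the spine of $e$. This is Lemma 8(1) if $e$ is not open, and follows from $(*)$ and Lemma 8(2, 3) if it is. $\square$

Let $F$ be the least closed set. Then **$F$ is finite**. Indeed, by Lemma 17 and application, each active $X\in F_0$ is derivable or is the stem of a derivable $X|_qW$ with $W\in F_0$. Adding to $F_0$ one set $U$ from Lemma 20 for each such $X$ gives a finite closed set.

The absence of a clash is used twice, first to confine the cycles of $\leadsto$.

**Lemma 21** *If $|_rZ\leadsto^+|_rZ$, then $Z\in F$.*

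**Proof:** Suppose $Z\notin F$, and write $\gamma=|_rZ$. Let $\Omega$ be the set of all $X$ such that $X\tau$ is derivable for some $\tau\leadsto^*\gamma$. By Lemma 19, $\Omega$ is disjoint from $F$, so its members are deep.

Call a slot $|_pA$ *marked* if $A\in\Omega$ and $p\to p'$ for some $p'$. If $\sigma\leadsto^*\gamma$, then the cycle gives $\sigma\leadsto^+\gamma$, so $\sigma$ is marked. Hence each $X\in\Omega$ has a marked slot in its common part: take the cut slot of a derivation witnessing $X\in\Omega$, whose argument is not in $F_0$.

We prove the following by simultaneous induction on $d$.

(a) If $d$ has type $X\tau$ and the remainder of $X$ in $\lambda(d)$ contains a marked slot, then $\tau$ is marked.

(b) The type of $d$ is not in $\Omega$.

For (a), consider a step on the spine that cancels a marked slot. By (b) for its secondary, it is not an application. By (a) for its secondary, its conclusion has a marked top. Every step either cancels the top or preserves it, so from then on all tops are marked. If no marked slot is cancelled, the marked slot in the remainder is the cut slot and equals $\tau$.

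For (b), suppose $d$ has type $X\in\Omega$. Since $X$ is deep, $d$ is not a leaf. If the last step is an application, its primary has a marked top by (a), so its secondary contradicts (b). Thus $d$ is open, say $X=P|_pA$. By $(*)$ the remainder of $P$ includes that of $X$, so $|_pA$ is marked by (a), and $p\to p'$ for some $p'$.

The cut has a smaller derivation than $d$, so it is not $X$. By Lemma 8(3), therefore, $\mathbf S_{pq}\in R$ for some $q\to^*p$. Then $p\to^+p'$ and $q\to^*p'$, and Lemma 7 gives a clash. This proves (b).

Since $\gamma$ is marked, $Z\in\Omega$, so $Z$ is not derivable. But $\gamma$ is the top of a derivable type, so $Z\in N\subseteq F$, a contradiction. $\square$

It remains to control the derivable types that are not prefixes of lexical types. Call them *new*. All derivations of a new type are open.

**Definition 22** *Let $E=P\gamma$ be new, with $\gamma=|_rZ$, and fix a derivation $d_E$ of $E$ with as few nodes as possible. The* skeleton *of $d_E$ is the least set of subderivations that contains $d_E$ and, with each member, the secondaries of the steps after its cut.*

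*Let $M_E$ be the set of stems of the types of skeleton members. Let $J_E$ be the least closed set containing the arguments of their outer parts. If $Z\in J_E\cup M_E$, call $E$* loose *and put $K_E=J_E\cup M_E$. Otherwise call $E$* tight *and put $K_E=J_E$.*

By a *$\gamma$-derivation with stem $X$* we mean a derivation of a type $X\tau$ with $\tau\leadsto^*\gamma$. The secondaries after the cut of a $\gamma$-derivation are again $\gamma$-derivations, and their stems are the cancelled types. In particular all skeleton members are $\gamma$-derivations.

Call a slot *good* if it is $\gamma$ or its argument is in $M_E$.

**Lemma 23** *In each skeleton member, the cut slot is good and the arguments of the inner part lie in $M_E$. The set $K_E$ is closed and finite, and every new type in $K_E\setminus F$ has a derivation smaller than $d_E$.*

**Proof:** Types cancelled after the cut of a skeleton member lie in $M_E$, which covers the inner part. Each top occurring from the cut onwards is cancelled there or is the top of the whole member. Induction from $d_E$ to its subderivations shows that all these tops are good.

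It follows that the successors of deep members of $M_E$ lie in $J_E\cup M_E\cup\{Z\}$. So $K_E$ is closed in the loose case as well as in the tight case.

An argument of an outer part lies in $F_0$ or is a successor of a deep cut. Apply Lemma 20(2) to the derivations of these cuts. The union of the resulting sets with $F$ is closed, so it includes $J_E$. Thus every member of $J_E\setminus F$ is cancelled in $d_E$, and $K_E$ is finite.

Members of $M_E$, and types cancelled by composition or substitution, are prefixes of lexical types. A new type in $K_E\setminus F$ is therefore the type of the secondary of an application in $d_E$. $\square$

The next lemma is the second use of the absence of a clash. It excludes the two ways of deriving one type that were exploited in Section 4.1.

**Lemma 24** *Let $E=P\gamma$ be tight, and let $d$ be any $\gamma$-derivation with stem $X\in M_E$. The types cancelled on the spine of $d$ lie in $K_E$ up to the cut, and in $M_E$ after it. The top of the type of $d$ is good.*

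**Proof:** Use induction on $d$. Write $\gamma=|_rZ$, and let $e$ be a skeleton member with stem $X$. Since $Z\notin K_E$, Lemma 19 shows that $X\notin K_E$, and that no slot $\sigma\leadsto^*\gamma$ has its argument in $K_E$. So $X$ is deep, and the cut slots of both $d$ and $e$ lie in the common part of its remainder.

We claim that they occupy the same position. Let $|_pA$ be the cut slot of $d$. It is not in the outer part of $e$, since $A\notin K_E$. Suppose it is in the inner part of $e$. Then $e$ cancels it by a rule $\mathbf S_{pq}$ with $q\to^*r$. Also $A\in M_E$, so $A\ne Z$. The chain $|_pA\leadsto^*\gamma$ is therefore nonempty, and $p\to^+r$. Lemma 7 gives a clash, and the claim follows.

Hence the arguments of the outer part of $d$ lie in $K_E$. Lemma 19, applied to the primary of the last application if there is one, gives the assertion up to the cut.

By Lemma 23 the cut slot of $d$ is good, and the arguments of its inner part lie in $M_E$. Continue along the spine. A substitution cancels one of these arguments and keeps the top. A composition cancels the current top $\sigma$, which is good and satisfies $\sigma\leadsto^+\gamma$. As $Z\notin F$, Lemma 21 gives $\sigma\ne\gamma$, so the argument of $\sigma$ is in $M_E$. The induction hypothesis applies to the secondary and shows that the next top is good. $\square$

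**Proposition 25** *Only finitely many types occur in derivations of $t$.*

**Proof:** Let $K$ be the least set that includes $F$, and includes $K_E$ for each new $E\in K$. It is a union of closed sets, hence closed. It is finite by König's lemma, since $F$ and the $K_E$ are finite, and passing from $E$ to a new type in $K_E\setminus F$ decreases the size of a smallest derivation. Let $M$ be the union of the finite sets $M_E$ for tight $E\in K$.

Consider derivations $d$ of the following three kinds.

(i) The type of $d$ has its stem in $K$.

(ii) $d$ is a $\gamma$-derivation with stem in $M_E$, for some tight $E=P\gamma$ in $K$.

(iii) The type of $d$ is in $K$.

We show that each step on the spine of such a derivation cancels a member of $K\cup M$ and has a secondary of one of these kinds. For a step that cancels a member of $K$, the latter is automatic. So kind (i) is settled by Lemma 19, and kind (ii) by Lemma 24.

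Let $d$ have type $C\in K$. A leaf needs no argument, and if $d$ ends in an application we apply Lemma 19 to its primary. So let $d$ be open, with $C=P|_rZ$. If $C$ is new, then $d$ is of kind (i) or (ii), according as $C$ is loose or tight. If $P$ is not deep, then $P\in F_0$ and $d$ is of kind (i).

Otherwise $C$ is a prefix of $\lambda(d)$ by $(*)$, and Lemma 8(3) leaves two cases.

- $C$ is the cut and $|_rZ\leadsto^+|_rZ$. Then $Z\in K$ by Lemma 21.
- A type $C|_qW$ with $|_qW\leadsto^*|_rZ$ is derivable. Then $Z\in K$ by Lemma 19.

In either case $C$ is active if it is deep, so the arguments of its remainder lie in $K$. Together with $Z$, these are the arguments of the remainder of $P$, and Lemma 19 applies.

Since $t\in K$, it follows that every type cancelled in a derivation of $t$ is in $K\cup M$. Each maximal spine thus ends in a type $Y$ or $Y\tau$ with $Y\in K\cup M$. If it starts at $\lambda$ and has $j$ applications and substitutions, then by Lemma 9 one of $\lambda^{(j)},\lambda^{(j+1)}$ is a member of $K\cup M$ or the stem of one. The prefixes of $\lambda$ are pairwise distinct, so $j$ is bounded. Thus derivations of $t$ have bounded depth, and Lemma 9 finishes the proof. $\square$

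**Theorem 26** *If $R$ has no clash, then for every $\Sigma$ and $k$ both the structure languages and the string languages of $k$-valued grammars have finite elasticity.*

**Proof:** Suppose that $k$-valued grammars $G_n$ and sentences $s_n$ witness infinite elasticity. Fix a nonprincipal ultrafilter on $\mathbb N$, and let "almost all" refer to it. By Łoś's theorem (Chang and Keisler, 1990), a first-order formula holds in an ultrapower just if it holds in almost all components. The conditions of Definition 5 are expressed by a set of first-order sentences, so the ultrapower of $\mathrm{Tp}$ is a type algebra.

Let $G$ assign to a symbol the class of $(A_n)_n$ whenever $G_n$ assigns $A_n$ to it for almost all $n$. Then $G$ is $k$-valued, since $k+1$ distinct classes have pairwise distinct components for almost all $n$.

Each $s_i$ is generated by all $G_n$ with $n>i$. A string is the yield of only finitely many structures, so for strings as well as structures, one structure for $s_i$ is generated by almost all $G_n$. Taking classes node by node gives a derivation of $t$ for $s_i$ in $G$.

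By Proposition 25, these derivations together use finitely many types, and hence finitely many lexical assignments and rule instances. Choose a representing sequence for each of these types, the constant one for $t$. For almost all $n$, the $n$th components satisfy all these assignments and instances at once. For such an $n$, the grammar $G_n$ generates every $s_i$, including $s_n$. This is a contradiction. $\square$

### 4.3 A necessary and sufficient condition

Theorems 2, 13, 16 and 26 together give the classification.

**Theorem 27** *For a rule set $R$ the following are equivalent.*

1. *$R$ has no clash.*
2. *For every $\Sigma$, the rigid structure languages have finite elasticity.*
3. *For every $\Sigma$, the rigid string languages have finite elasticity.*
4. *For every $\Sigma$ and $k$, the $k$-valued structure languages and string languages have finite elasticity.*
5. *For every $\Sigma$ and $k$, the $k$-valued grammars are learnable from strings.*

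The table lists the substitution rules that can be added to a set of composition rules without creating a clash. A mirror image is obtained by exchanging $f$ and $b$.

| Composition rules | Substitution rules allowed | Rule sets |
|---|---|---|
| none | all four | 16 |
| $\mathbf B_{ff}$ (and mirror image) | $\mathbf S_{fb},\mathbf S_{bf},\mathbf S_{bb}$ | 16 |
| $\mathbf B_{fb}$ (and mirror image) | $\mathbf S_{bf},\mathbf S_{bb}$ | 8 |
| $\mathbf B_{ff},\mathbf B_{fb}$ (and mirror image) | $\mathbf S_{bf},\mathbf S_{bb}$ | 8 |
| $\mathbf B_{ff},\mathbf B_{bb}$ | $\mathbf S_{fb},\mathbf S_{bf}$ | 4 |
| the other eight sets | none | 8 |

This accounts for 60 of the 256 rule sets.

## 5 Concluding Remarks

Finite elasticity is preserved by unions of language classes, but not by unions of rule sets. Each of the eight rules is harmless on its own, so no test that inspects rules one at a time can characterize it. Forward composition clashes with forward substitution. There is also a clash between backward crossed composition and backward crossed substitution, both of which are used for English in (Steedman, 2000), although there they carry restrictions on types that are not considered here.

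All the languages involved are context-free, so the failure is not due to generative power. It does mean that the extra rules cannot be compiled away with bounded lexical ambiguity. By Theorems 13 and 26, under a clash there is no $k$ such that every rigid grammar over nine symbols is weakly equivalent to a $k$-valued classical grammar.

The constant $k_0$ of Theorem 16 comes from a Turing machine and has not been estimated. Whether the rigid grammars themselves are learnable from strings under a clash, despite their infinite elasticity, remains open.
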